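# Discounted Frequent Directions with Application in Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequent directions (FD) and robust frequent directions (RFD) make the online Newton step run in $O(md)$ time and space, where $m$ is the sketch size and $d$ is the dimension. Their regret bounds depend on the distance of the whole stream from one fixed subspace. We propose discounted frequent directions (DFD), which rescales the FD sketch by one adaptively chosen scalar. Its loss of log-determinant is at most $m/(m-k)$ times that of any rank-$k$ sketching rule chosen with knowledge of the future. This ratio is optimal for deterministic rules.

The resulting online Newton algorithm has the assumptions and the cost of the RFD-based one, but its regret bound allows the subspace to move. It achieves $O(m\ln T)$ regret on streams where the RFD-based algorithm suffers $\Omega(T/m)$, and where the FD-based one suffers $\Omega(\sqrt{T/m})$ in the worst case under any tuning. For least squares near a moving subspace, it attains the minimax regret of learners with unlimited memory, up to a constant factor.

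## 1. Introduction

Sketching replaces a large matrix by a small summary, and it is a standard way to lower the cost of second order optimization. Most sketches rely on sampling or random projection (Woodruff, 2014). Frequent directions (Liberty, 2013; Ghashami et al., 2016) is deterministic, so it remains valid when each row depends on the earlier decisions of a learner.

H. Luo et al. (2016) used FD in the online Newton step of Hazan et al. (2007). Their algorithm, FD-SON, has a carefully tuned regularization parameter. L. Luo et al. (2019) introduced RFD, which lets the regularization grow with the discarded mass. They halved the covariance error of FD (their Theorem 3) and proved a regret bound for RFD-SON that is insensitive to the initial regularization (their Theorem 5). FD has since been used in bandits (Chen et al., 2020) and adaptive gradient methods (van Erven et al., 2021; Feinberg et al., 2023; Yang et al., 2026).

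To our knowledge, the best regret bound for sketched Newton steps is still that of tuned FD-SON. For $k\le m/2$ it has order $m\ln T+\sqrt{\Omega_k}$, where $\Omega_k$ is the squared distance of the gradient matrix from rank $k$. This is no better than $\sqrt T$ once the stream has spent equal time in $2m$ orthogonal directions, even if it visits them one after another. The cause is that FD subtracts mass additively, so an obsolete direction of mass $M$ blocks the sketch for about $M$ rounds. Yet forgetting that direction costs a Newton method only about $\ln M$ in regret.

We therefore shrink the *logarithms* of the regularized eigenvalues. We call the method discounted frequent directions (DFD). Our main result, Theorem 5, improves the regret theorem of L. Luo et al. (2019) by replacing $\Omega_k$ with a tracking cost that is minimized over all sequences of rank-$k$ matrices. It also removes their term proportional to $d$. Their covariance bound is a limiting case of our analysis.

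Several ingredients have precedents.

- Data-dependent forgetting factors are classical in recursive least squares (Fortescue et al., 1981). Prescribed discounts have been used with FD (Feinberg et al., 2023) and with the full Newton step (Yuan and Lamperski, 2020).
- Comparing an online memory with a smaller offline one is the viewpoint of Sleator and Tarjan (1985). DFD can be viewed as a matrix analogue of the Landlord caching rule (Young, 2002).
- Our potential uses a one-sided form of a contraction property known from Kalman filtering (Bougerol, 1993).

The new parts are the choice of the discount, its competitive analysis, and the resulting regret bounds.

Sections 2 and 3 give the background. Section 4 presents DFD, and Section 5 applies it to online learning. Section 6 proves the separation from earlier algorithms and the minimax optimality. Section 7 concludes. All proofs are in the appendices.

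## 2. Notation and Preliminaries

The matrix $A\in\mathbb R^{T\times d}$ has rows $a_1^\top,\dots,a_T^\top$. Its best rank-$k$ approximation is $[A]_k$, and $\Omega_k=\|A-[A]_k\|_F^2$. We write $\|x\|_H^2=x^\top Hx$ and assume $0\le k<m\le d$. As in the earlier work, arithmetic is exact and space is counted in real numbers.

For positive definite $X$ and $Y$, let $\lambda_1(X,Y)\ge\dots\ge\lambda_d(X,Y)$ be the eigenvalues of $Y^{-1}X$. We measure how much $X$ exceeds $Y$ by
$$\Psi(X,Y)=\sum_{i=1}^d\max\{0,\ln\lambda_i(X,Y)\}.$$
It equals $0$ if $X\preceq Y$, and $\ln(\det X/\det Y)$ if $X\succeq Y$.

### 2.1 Frequent Directions and Its Robust Variant

FD keeps a matrix $B$ with $m-1$ rows. It appends the new row, computes the SVD $U\Sigma V^\top$, and sets
$$B=(\Sigma_{m-1}^2-\delta_tI)^{1/2}V_{m-1}^\top,\qquad \delta_t=\sigma_m^2.$$
Here the subscript $m-1$ selects the leading singular values and vectors. RFD also keeps $\alpha_t=\alpha_{t-1}+\delta_t/2$. For $\alpha_0=0$ it guarantees
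$$\|A^\top A-B^\top B-\alpha_TI\|_2\le\frac12\sum_t\delta_t\le\frac{\Omega_k}{2(m-k)}.\tag{1}$$

## 3. Online Newton Methods

### 3.1 Convex Online Learning

In round $t$ the learner receives $x_t\in\mathbb R^d$ and chooses $w_t$ in a closed convex set $\mathcal K_t$. It then suffers the convex differentiable loss $f_t(w_t)=\ell_t(w_t^\top x_t)$. The data may depend on its past choices. The regret against $w\in\mathcal K=\bigcap_t\mathcal K_t$ is
$$R_T(w)=\sum_{t=1}^T\big(f_t(w_t)-f_t(w)\big).$$
We use the assumptions of the two earlier papers, in the form needed in their proofs.

**Assumption 1.** We have $|w^\top x_t|\le C$ on $\mathcal K_t$, and $|\ell_t'(z)|\le L$ for $|z|\le C$.

**Assumption 2.** There is a known $\mu_t\ge0$ such that, for $u,w\in\mathcal K_t$,
$$f_t(w)\ge f_t(u)+\nabla f_t(u)^\top(w-u)+\frac{\mu_t}2\big(\nabla f_t(u)^\top(w-u)\big)^2.$$

### 3.2 Efficient Algorithms by Sketching

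Let $g_t=\nabla f_t(w_t)$. Choose $\eta_t\ge0$ and $\bar\mu>0$ with $\mu_t+\eta_t\ge\bar\mu$ for all $t$. FD-SON and RFD-SON sketch the rows $a_t=\sqrt{\mu_t+\eta_t}\,g_t$ and set $H_t=B_t^\top B_t+\alpha_tI$. Starting from zero, they update
$$w_{t+1}=\arg\min_{w\in\mathcal K_{t+1}}\|w-w_t+H_t^{-1}g_t\|_{H_t}.\tag{2}$$
Both published bounds have the form
$$R_T(w)\le\frac{\alpha_0}2\|w\|^2+2(CL)^2\sum_t\eta_t+\frac m{2\bar\mu}\ln\Big(\frac{\|B_T\|_F^2}{m\alpha_0}+\frac{\alpha_T}{\alpha_0}\Big)+\text{gap}.$$
For FD-SON, which keeps $\alpha_t=\alpha_0$, the gap is
$$\Omega_{\rm FD}=\frac{m\,\Omega_k}{2(m-k)\bar\mu\alpha_0}.$$
For RFD-SON it is
$$\Omega_{\rm RFD}=\frac{d-m}{2\bar\mu}\ln\frac{\alpha_T}{\alpha_0}+\frac m{4\bar\mu}\sum_t\frac{\delta_t}{\alpha_t}+C^2\sum_t\delta_t.$$
The derivation of the last term uses $\|w_t-w\|\le2C$, so $C$ also serves there as a Euclidean radius.

## 4. Discounted Frequent Directions

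### 4.1 The Algorithm

Algorithm 1 has a buffer size $b\ge m$. The basic version takes $b=m$, and the fast version takes $b=2m$.

**Algorithm 1: Discounted Frequent Directions**

Input: $m$, $b$, $\alpha_0>0$ and $\theta\ge0$. Let $B_0$ be empty. For $t=1,\dots,T$:

1. Append $a_t^\top$ to $B_{t-1}$ to obtain $\widehat B_t$.
2. If $\widehat B_t$ has fewer than $b$ rows, set $B_t=\widehat B_t$, $\alpha_t=\alpha_{t-1}$, $\delta_t=0$ and $\rho_t=1$, and end the round.
3. Compute the SVD $\widehat B_t=U\Sigma V^\top$ and set $\delta_t=\sigma_m^2$.
4. Let $\alpha_t$ be the positive root of $\alpha=\alpha_{t-1}+\theta b\ln(1+\delta_t/\alpha)$.
5. Set $\rho_t=1+\delta_t/\alpha_t$ and $B_t=\rho_t^{-1/2}(\Sigma_{m-1}^2-\delta_tI)^{1/2}V_{m-1}^\top$.

The root is unique and at least $\alpha_{t-1}$, because the right side is nonincreasing in $\alpha$. The choice $\theta=0$ keeps the regularization fixed. Beyond FD, the algorithm needs one scalar equation and one rescaling per SVD.

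Write $S_t=B_t^\top B_t$ and $\widehat S_t=S_{t-1}+a_ta_t^\top$. Step 5 preserves eigenvectors and maps an eigenvalue $s$ of $\widehat S_t$ to $s'=\max\{s-\delta_t,0\}/\rho_t$. Equivalently,
$$\alpha_t+s'=\max\Big\{\alpha_t,\ \frac{\alpha_t+s}{\rho_t}\Big\}.\tag{3}$$
Thus each of the $m$ leading regularized eigenvalues loses exactly $\ln\rho_t$ on the logarithmic scale.

### 4.2 Theoretical Analysis

For $\beta>0$, define the *tracking cost* of the stream by
$$\Phi_k(\beta)=\inf\sum_{t=1}^T\Psi\big(\beta I+M_{t-1}+a_ta_t^\top,\ \beta I+M_t\big).\tag{4}$$
The infimum is over all positive semidefinite $M_0,\dots,M_T$ of rank at most $k$. Such a sequence may depend on the whole stream. It can add mass for free, and it pays logarithmically for what it drops.

**Theorem 1.** *For every stream, every $k<m$ and every $\beta>0$, Algorithm 1 satisfies*
$$\sum_{t:\,\alpha_t\ge\beta}\ln\rho_t\le\frac{\Phi_k(\beta)}{m-k}
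\qquad\text{and}\qquad
\alpha_T-\alpha_0\le\beta+\frac{\theta b}{m-k}\Phi_k(\beta).$$

The tracking cost is small whenever the rows stay near a subspace that moves rarely or slowly.

**Theorem 2.** *Let $\mathcal V_1,\dots,\mathcal V_T$ be $k$-dimensional subspaces. Let $\phi_{t,1},\dots,\phi_{t,k}$ be the principal angles between $\mathcal V_t$ and $\mathcal V_{t+1}$. For all $\beta,\tau>0$,*
$$\Phi_k(\beta)\le\sum_{t=1}^T\ln\Big(1+\frac{\operatorname{dist}(a_t,\mathcal V_t)^2}\beta\Big)+\frac{\|A\|_F^2}\tau+2\sum_{t<T}\sum_{i\le k}\ln\Big(1+\sqrt{\frac\tau\beta}\,\sin\phi_{t,i}\Big).$$
*In particular, $\Phi_k(\beta)\le\Omega_k/\beta$.*

Both an outlying row and the replacement of one direction have only a logarithmic cost. The next theorem identifies the matrix that DFD approximates.

**Theorem 3.** *Let $\theta=0$ and $\alpha=\alpha_0$. Put $\gamma_t=\prod_{s=t}^T\rho_s^{-1}$ and $\Delta=\alpha(1-\gamma_1)$. Then $e^{-\Phi_k(\alpha)/(m-k)}\le\gamma_t\le1$ for all $t$, and*
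$$\Big\|\sum_t\gamma_ta_ta_t^\top-B_T^\top B_T-\frac\Delta2I\Big\|_2\le\frac\Delta2\le\frac\alpha2\Big(1-e^{-\Phi_k(\alpha)/(m-k)}\Big)\le\frac{\Omega_k}{2(m-k)}.$$

As $\alpha\to\infty$, the weights tend to one and $(B_T^\top B_T,\Delta/2)$ tends to the output of RFD, so we recover (1). For finite $\alpha$ the error bound is smaller, but the target is a discounted covariance. We do not claim a better approximation of $A^\top A$ itself.

To state the optimality of DFD, call $(M_t)$ a *sketching rule of rank $j$* if
$$M_0=0,\qquad 0\preceq M_t\preceq M_{t-1}+a_ta_t^\top,\qquad \operatorname{rank}M_t\le j.$$
Examples are FD, the truncated SVD, and their versions with discounts or restarts. The *loss* of a rule at regularization $\alpha$ is
$$\sum_t\ln\frac{\det(\alpha I+M_{t-1}+a_ta_t^\top)}{\det(\alpha I+M_t)}.$$
This is the amount that sketching adds to the log-determinant term in the analysis of the Newton step.

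**Theorem 4.** *With $b=m$, $\theta=0$ and $\alpha_0=\alpha$, DFD is a rule of rank $m-1$ with loss at most $\frac m{m-k}\Phi_k(\alpha)$. Every rule of rank $k$, even an offline one, has loss at least $\Phi_k(\alpha)$.*

*Conversely, for every deterministic online rule of rank $m-1$ and every $0<c<\frac m{m-k}$, the loss minus $c\,\Phi_k(\alpha)$ is unbounded above over streams.*

## 5. The Online Newton Step by DFD

Besides using the new sketch, Algorithm 2 differs from (2) in two ways. The Newton step is taken before the sketch shrinks. Also, new regularization is centered at the origin, as in stabilized mirror descent (Fang et al., 2020), so no bound on the diameter of $\mathcal K_t$ is needed.

**Algorithm 2: DFD for Online Newton Step (DFD-SON)**

Initialize Algorithm 1, and set $u_0=0$ and $H_0=\alpha_0I$. For $t=1,\dots,T$:

1. Play $w_t=\arg\min_{w\in\mathcal K_t}\|w-u_{t-1}\|_{H_{t-1}}$.
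2. Set $g_t=\nabla f_t(w_t)$ and $a_t=\sqrt{\mu_t+\eta_t}\,g_t$.
3. Set $\widehat H_t=H_{t-1}+a_ta_t^\top$ and $\widehat u_t=w_t-\widehat H_t^{-1}g_t$.
4. Pass $a_t$ to Algorithm 1 and set $H_t=B_t^\top B_t+\alpha_tI$.
5. Set $u_t=\widehat u_t-(\alpha_t-\alpha_{t-1})H_t^{-1}\widehat u_t$.

No $d\times d$ matrix is formed. The fast version takes $O(md)$ space and $O(md)$ amortized time per round, plus the same type of projection as in (2). Appendix A gives the details.

**Theorem 5.** *Let $D>0$ and $\theta=1/(\bar\mu D^2)$. Under Assumptions 1 and 2, Algorithm 2 satisfies, for every $w\in\mathcal K$,*
$$R_T(w)\le\frac{\alpha_0}2\|w\|^2+2(CL)^2\sum_t\eta_t+\frac b{2\bar\mu}\ln\Big(\frac{\|B_T\|_F^2}{b\alpha_0}+\frac{\alpha_T}{\alpha_0}\Big)+\Omega_{\rm DFD},$$
*where $\Omega_{\rm DFD}=\frac12(\|w\|^2+D^2)(\alpha_T-\alpha_0)$. If $\|w\|\le D$, then*
$$\Omega_{\rm DFD}\le D^2(\alpha_T-\alpha_0)\le\min_{k<m}\ \inf_{\beta>0}\Big\{D^2\beta+\frac b{\bar\mu(m-k)}\Phi_k(\beta)\Big\}.\tag{5}$$

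The algorithm does not need to know $k$, $\beta$ or the sequence in (4). For $b=m$, the first three terms have exactly the form of those in Section 3.2.

Even with a fixed subspace, Theorem 2 gives
$$\Omega_{\rm DFD}\le2D\sqrt{\frac{m\,\Omega_k}{\bar\mu(m-k)}}\le\frac{D^2\,\Omega_k}{m-k}+\frac m{\bar\mu}.$$
The middle expression is twice the minimum of $\alpha_0D^2/2+\Omega_{\rm FD}$ over $\alpha_0$, which FD-SON attains by tuning in hindsight. For $D=C$, the first term on the right is the known bound on the last term of $\Omega_{\rm RFD}$. Hence the linear dependence on $\Omega_k$ becomes a square root, and the term proportional to $d$ disappears. Larger gains come from letting the subspace move.

## 6. Comparisons and Lower Bounds

In this section we take $f_t(w)=(w^\top x_t-y_t)^2$ with $\|x_t\|\le1$ and $|y_t|\le1$. We use $\mathcal K_t=\{w:|w^\top x_t|\le1\}$ and compare with $\|w\|\le1$. The assumptions hold with $C=1$, $L=4$ and $\mu_t=1/8$. DFD-SON uses $\eta_t=0$ and $\theta=8$.

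### 6.1 Separation from FD-SON and RFD-SON

The weakness described in the introduction belongs to the earlier algorithms themselves, so a sharper analysis cannot remove it.

**Theorem 6.** *Let $2\le m<d$ and $T\ge80m$. Consider streams whose examples are the coordinate vectors $e_1,\dots,e_{m+1}$ in consecutive blocks, followed by zeros.*

1. *DFD-SON with $\alpha_0=1$ and $b\in\{m,2m\}$ has regret $O(m\ln T)$ on all such streams.*
2. *Update (2) with the FD sketch, any $\eta_t\in[0,1]$ and any deterministic rule for a positive nondecreasing $\alpha_t$ has regret $\Omega(\sqrt{T/m})$ on one of them.*
3. *With the RFD rule for $\alpha_t$, this regret is $\Omega(T/m)$.*

### 6.2 Minimax Regret for Moving Subspaces

A stream has *type* $(k,E,N,P)$ if there are $k$-dimensional subspaces $\mathcal V_t$ such that at most $N$ of the angles $\phi_{t,i}$ are nonzero, and
$$\sum_t\operatorname{dist}(x_t,\mathcal V_t)^2\le E,\qquad\sum_{t,i}\sin\phi_{t,i}\le P.$$

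**Theorem 7.** *Let $k,N\ge1$ be integers with $k\le\sqrt T$, let $P>0$, and put*
$$R^*=k\ln\Big(1+\frac T{k^2}\Big)+\sqrt E+N\ln\Big(1+\frac{\sqrt P\,T^{1/4}}N\Big).$$

1. *DFD-SON with $m=2k$, $b=4k$ and $\alpha_0=k$ has regret $O(R^*)$ on every stream of type $(k,E,N,P)$. It does not use $E$, $N$, $P$ or $T$.*
2. *Suppose $1\le E\le T$, $T^{-1/2}\le P\le N\le\sqrt T$ and $d\ge3\sqrt T$. Then every randomized learner, with unlimited time and memory, has expected regret $\Omega(R^*)$ on some fixed stream of this type.*

*The implied constants are absolute.*

The last term of $R^*$ is at most $\sqrt P\,T^{1/4}$, however often the subspace moves.

A natural competitor combines tuned FD-SON with the restart technique of Hazan and Seshadhri (2009). On $J$ blocks with tails $E_j$, this gives $J+\sum_j\sqrt{E_j}$, up to logarithms and for constant $m$. Under slow movement, the stream can be cut into $O(J)$ blocks with $E_j\le(T/J)(P/J)^2$. Optimizing $J$ gives $P^{2/3}T^{1/3}$.

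Table 1 collects the resulting guarantees.

| Subspace | RFD-SON | Tuned FD-SON | With restarts | DFD-SON |
|---|---|---|---|---|
| Fixed, residual $E$ | $d+E$ | $\sqrt E$ | $\sqrt E$ | $\sqrt E$ |
| $N$ jumps, residual $E$ | $T$ | $\sqrt T$ | $N+\sqrt{NE}$ | $N+\sqrt E$ |
| Path length $P$, no residual | $T$ | $\sqrt T$ | $P^{2/3}T^{1/3}$ | $P^{1/2}T^{1/4}$ |

*Table 1: Regret bounds for constant $k$, $m=2k$ and $N,P\ge2m$, without logarithmic factors. The last two columns can also be capped at $\sqrt T$.*

## 7. Conclusions

Dividing the FD covariance sketch by $1+\delta_t/\alpha_t$ makes it competitive with every offline sketching rule of smaller rank. The corresponding Newton method retains the cost and the assumptions of RFD-SON. Its regret depends on the local rank of the stream, and it is minimax optimal for least squares near a moving subspace. Bound (5) uses a radius $D$ for the comparator. Obtaining it for all radii at once with a single sketch remains open.

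## Appendix A. Accelerating by Doubling Space

For $b=2m$, an SVD costs $O(m^2d)$ and occurs at most once every $m+1$ rounds. We store $G=(BB^\top+\alpha I)^{-1}$, which is diagonal after an SVD. Between SVDs the value of $\alpha$ is constant. Appending a row therefore adds one row and one column to $G^{-1}$, and block inversion updates $G$ in $O(md)$ time.

The identity
$$(B^\top B+\alpha I)^{-1}v=\alpha^{-1}(v-B^\top GBv)$$
then implements steps 3 and 5 of Algorithm 2 in $O(md)$ time. For the sets $\mathcal K_t$ of Section 6, the projection moves $u_{t-1}$ along $H_{t-1}^{-1}x_t$ and has the same cost (H. Luo et al., 2016).

## Appendix B. The Proof of Theorem 1

We first record the properties of $\Psi$.

**Lemma 1.** *Let $X,Y,Z$ be positive definite.*

(a) *We have*
$$\Psi(X,Y)=\max_W\ \ln\frac{\det(W^\top XW)}{\det(W^\top YW)},$$
*where $W$ has any number of linearly independent columns, and the empty matrix gives zero. The maximum is attained by the eigenvectors of $Y^{-1}X$ with eigenvalues at least one.*

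(b) *$\Psi$ is nondecreasing in its first argument, and $\Psi(X,Z)\le\Psi(X,Y)+\Psi(Y,Z)$.*

(c) *If $M\succeq0$, then $\Psi(X+M,Y+M)\le\Psi(X,Y)$.*

**Proof.** The Courant–Fischer formula reads
$$\lambda_i(X,Y)=\max_{\dim\mathcal U=i}\ \min_{0\ne x\in\mathcal U}\frac{x^\top Xx}{x^\top Yx}.\tag{6}$$
If $W$ has $d-j$ columns, it implies the interlacing inequalities
$$\lambda_{i+j}(X,Y)\le\lambda_i(W^\top XW,W^\top YW)\le\lambda_i(X,Y).\tag{7}$$
The determinant ratio in (a) is the product of the middle terms. Its logarithm is therefore at most $\Psi(X,Y)$, and the stated eigenvectors give equality.

Part (b) follows from (a) by considering each $W$ separately.

For (c), every $x\ne0$ satisfies
$$\frac{x^\top(X+M)x}{x^\top(Y+M)x}\le\max\Big\{1,\frac{x^\top Xx}{x^\top Yx}\Big\}.$$
By (6), $\lambda_i(X+M,Y+M)\le\max\{1,\lambda_i(X,Y)\}$ for each $i$. ∎

The key step is that shrinking makes progress against every rank-$k$ matrix, whether or not it commutes with the sketch.

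**Lemma 2.** *If $M\succeq0$ has rank at most $k$, then*
$$\Psi(\alpha_tI+S_t,\ \alpha_tI+M)\le\Psi(\alpha_tI+\widehat S_t,\ \alpha_tI+M)-(m-k)\ln\rho_t.$$

**Proof.** A round without an SVD gives equality. Otherwise put $X=\alpha_tI+\widehat S_t$, $X'=\alpha_tI+S_t$ and $Y=\alpha_tI+M$.

On the kernel of $M$ we have $x^\top X'x\ge x^\top Yx$, so (6) gives $\lambda_{d-k}(X',Y)\ge1$. Hence the maximizer $W$ for $\Psi(X',Y)$ specified in Lemma 1(a) has at least $d-k$ columns. Using the same $W$ for the pair $(X,Y)$ gives
$$\Psi(X,Y)\ge\Psi(X',Y)+\ln\frac{\det(W^\top XW)}{\det(W^\top X'W)}.$$

By (3), all $\lambda_i(X,X')$ are at least one, and the first $m$ equal $\rho_t$. By (7), the pair $(W^\top XW,W^\top X'W)$ has all eigenvalues at least one, and at least $m-k$ of them are at least $\rho_t$. The last logarithm is thus at least $(m-k)\ln\rho_t$. ∎

**Proof of Theorem 1.** Fix a sequence $(M_t)$ in (4), and let $c_t$ be its $t$-th summand. Put $\beta_t=\max\{\alpha_t,\beta\}$ and
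$$\psi_t=\Psi(\beta_tI+S_t,\ \beta_tI+M_t),\qquad\widehat\psi_t=\Psi(\beta_tI+\widehat S_t,\ \beta_tI+M_t).$$
Then $\psi_0=0$ and $\psi_T\ge0$.

Let $Y_t=\beta_tI+M_{t-1}+a_ta_t^\top$. Lemma 1(b) gives
$$\widehat\psi_t\le\Psi(\beta_tI+\widehat S_t,\ Y_t)+\Psi(Y_t,\ \beta_tI+M_t)\le\psi_{t-1}+c_t.$$
The second inequality uses Lemma 1(c) twice. The added matrices are $(\beta_t-\beta_{t-1})I+a_ta_t^\top$ and $(\beta_t-\beta)I$, respectively.

Since $S_t\preceq\widehat S_t$, we always have $\psi_t\le\widehat\psi_t$. If $\alpha_t\ge\beta$, Lemma 2 improves this to $\psi_t\le\widehat\psi_t-(m-k)\ln\rho_t$. Summing over $t$ and taking the infimum over $(M_t)$ proves the first claim.

For the second claim, note that $\alpha_t-\alpha_{t-1}=\theta b\ln\rho_t$. The rounds with $\alpha_t<\beta$ form an initial segment, so their increments total at most $\beta$. The first claim bounds the remaining increments. ∎

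## Appendix C. The Proof of Theorem 2

Let $\Pi_t$ be the orthogonal projection onto $\mathcal V_t$, and put $\Pi_{T+1}=\Pi_T$. Choose $M_{t-1}=\tau\Pi_t$ and write $K_t=\beta I+\tau\Pi_t$. By Lemma 1(b), the $t$-th summand of (4) is at most
$$\Psi(K_t+a_ta_t^\top,K_t)+\Psi(K_t,K_{t+1}).$$
The first term equals
$$\ln(1+a_t^\top K_t^{-1}a_t)\le\ln\Big(1+\frac{\operatorname{dist}(a_t,\mathcal V_t)^2}\beta\Big)+\frac{\|a_t\|^2}\tau.$$

For the second term, we use the principal vectors of the two subspaces. They split $\mathbb R^d$ orthogonally into one invariant plane for each nonzero angle $\phi$, and a subspace on which $\Pi_t=\Pi_{t+1}$.

On such a plane the two matrices are $\beta(I+\kappa uu^\top)$ and $\beta(I+\kappa vv^\top)$, where $\kappa=\tau/\beta$ and $u,v$ are unit vectors at angle $\phi$. The corresponding block of $K_{t+1}^{-1}K_t$ has determinant one and trace
$$2+\kappa-\frac\kappa{1+\kappa}(1+\kappa\cos^2\phi)=2+\frac{\kappa^2\sin^2\phi}{1+\kappa}.$$
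Write its eigenvalues as $z^2$ and $z^{-2}$ with $z\ge1$. Then $z-z^{-1}\le\sqrt\kappa\sin\phi$, so the plane contributes $2\ln z\le2\ln(1+\sqrt\kappa\sin\phi)$. Summing proves the main inequality.

For the last claim, let every $\mathcal V_t$ be the top right singular subspace of $A$, use $\ln(1+x)\le x$, and let $\tau\to\infty$. ∎

## Appendix D. The Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Define $Z_0=0$ and $Z_t=(Z_{t-1}+a_ta_t^\top)/\rho_t$. Then $Z_T=\sum_t\gamma_ta_ta_t^\top$, and
$$Z_t-S_t=\rho_t^{-1}\big(Z_{t-1}-S_{t-1}+\widehat S_t-\rho_tS_t\big).$$
The update gives $0\preceq\widehat S_t-\rho_tS_t\preceq\delta_tI=\alpha(\rho_t-1)I$. By induction,
$$0\preceq Z_t-S_t\preceq\alpha\Big(1-\prod_{s\le t}\rho_s^{-1}\Big)I.$$
Centering this interval at $t=T$, as in RFD, proves the first inequality.

Theorem 1 with $\beta=\alpha$ gives $\gamma_t\ge\gamma_1\ge e^{-\Phi_k(\alpha)/(m-k)}$, and hence the second inequality. The third follows from $1-e^{-x}\le x$ and Theorem 2. ∎

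**Proof of Theorem 4.** For $b=m$, the matrix $\widehat S_t$ has rank at most $m$. By (3), the loss of DFD is $m\sum_t\ln\rho_t$, and Theorem 1 bounds it as claimed. For any rank-$k$ rule, the sum in (4) equals the loss of the rule, which proves the second claim.

For the converse, we use rows from a fixed $m$-dimensional subspace. Since $M_{t-1}$ has rank at most $m-1$, this subspace contains a vector $a_t$ with $M_{t-1}a_t=0$ and $\|a_t\|^2=\epsilon\alpha$. Each insertion raises the log-determinant by $\ln(1+\epsilon)$. Telescoping shows that the loss is
$$T\ln(1+\epsilon)-\ln\det(I+M_T/\alpha)\ge T\ln(1+\epsilon)-m\ln(1+\epsilon T).$$
Since $A$ has rank at most $m$, we also have $\Phi_k(\alpha)\le\Omega_k/\alpha\le\epsilon T(m-k)/m$. Choose $\epsilon$ so small that $\ln(1+\epsilon)>c\,\epsilon(m-k)/m$, and let $T\to\infty$. ∎

## Appendix E. The Proof of Theorem 5

Fix $w\in\mathcal K$. Put
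$$r_t=\|u_t-w\|_{H_t}^2,\qquad z_t=g_t^\top(w_t-w),\qquad\epsilon_t=\alpha_t-\alpha_{t-1}.$$
The projection in step 1 gives $\|w_t-w\|_{H_{t-1}}^2\le r_{t-1}$. Expanding step 3, we obtain
$$\|\widehat u_t-w\|_{\widehat H_t}^2\le r_{t-1}+(\mu_t+\eta_t)z_t^2-2z_t+g_t^\top\widehat H_t^{-1}g_t.\tag{8}$$

Next, $H_t-\epsilon_tI=\alpha_{t-1}I+S_t$ is positive definite and at most $\widehat H_t$. The nonnegative quadratic
$$v\mapsto\|v-\widehat u_t\|_{H_t-\epsilon_tI}^2+\epsilon_t\|v\|^2$$
has Hessian $2H_t$ and minimizer $u_t$. It is therefore at least $\|v-u_t\|_{H_t}^2$. Taking $v=w$ gives
$$r_t\le\|\widehat u_t-w\|_{\widehat H_t}^2+\epsilon_t\|w\|^2.\tag{9}$$

The assumptions imply $2(f_t(w_t)-f_t(w))\le2z_t-\mu_tz_t^2$ and $|z_t|\le2CL$. We sum (8) and (9) over $t$ and use $r_0=\alpha_0\|w\|^2$ to get
$$2R_T(w)\le\alpha_T\|w\|^2+4(CL)^2\sum_t\eta_t+\frac1{\bar\mu}\sum_ta_t^\top\widehat H_t^{-1}a_t.\tag{10}$$

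It remains to bound the last sum. Let $F(S,\alpha)=\ln\det(I+S/\alpha)$. Then
$$a_t^\top\widehat H_t^{-1}a_t=1-\frac{\det H_{t-1}}{\det\widehat H_t}\le F(\widehat S_t,\alpha_{t-1})-F(S_{t-1},\alpha_{t-1}).$$
Since $\widehat S_t$ has at most $b$ nonzero eigenvalues, (3) gives
$$F(\widehat S_t,\alpha_{t-1})\le F(\widehat S_t,\alpha_t)+b\ln\frac{\alpha_t}{\alpha_{t-1}}\le F(S_t,\alpha_t)+b\ln\rho_t+b\ln\frac{\alpha_t}{\alpha_{t-1}}.$$
Jensen's inequality gives $F(S_T,\alpha_T)\le b\ln\big(1+\|B_T\|_F^2/(b\alpha_T)\big)$. Telescoping and using $b\sum_t\ln\rho_t=(\alpha_T-\alpha_0)/\theta$, we find
$$\sum_ta_t^\top\widehat H_t^{-1}a_t\le b\ln\Big(\frac{\|B_T\|_F^2}{b\alpha_0}+\frac{\alpha_T}{\alpha_0}\Big)+\frac{\alpha_T-\alpha_0}\theta.$$
Substitution into (10) proves the regret bound. Theorem 1 holds for every stream, including the one generated by the learner, and it yields (5). ∎

## Appendix F. The Proof of Theorem 6

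For DFD-SON we have $\|a_t\|^2\le2$, and the rows lie on a line that changes $m$ times. Theorem 2 with $k=1$, $\beta=1$ and $\tau=T$ gives $\Phi_1(1)=O(m\ln T)$. Part 1 follows from Theorem 5.

For parts 2 and 3, let $n=\lfloor T/(40m)\rfloor\ge2$ and $p_t=w_t^\top x_t$. Blocks $1,\dots,m-1$ have length $40n$, and blocks $m$ and $m+1$ have length $n$. The labels are as follows.

- In the first $m$ blocks, $y_t=-1$ if $p_t\ge0$, and $y_t=1$ otherwise.
- In block $m+1$, $y_t=1$.
- In the remaining rounds, $y_t=0$.

The algorithm is deterministic, so this defines a fixed stream. We compare with $w=e_{m+1}$. Every round has nonnegative regret, and each round of the first $m$ blocks has regret at least $2|p_t|$. All $H_t$ are diagonal, so the projection clips one coordinate to $[-1,1]$.

In the first $m$ blocks we have $2\le\|g_t\|\le4$, and hence $1/2\le\|a_t\|^2\le18$. At the start of block $m$, each of the $m-1$ stored directions has mass at least $20n$. It loses at most $18$ per round. Throughout block $m$, the new row is therefore the smallest direction, and FD erases it. This gives $H_te_m=\alpha_te_m$ and $\delta_t\ge1/2$ in that block.

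Let $\bar\alpha$ be the regularization at the end of block $m$. Consecutive predictions in this block differ by at least $\min\{1,2/\bar\alpha\}$. Its regret is thus at least $(n-1)\min\{1,2/\bar\alpha\}$.

In block $m+1$, the prediction starts at zero and rises by at most $2/\bar\alpha$ per round. It stays at most $1/2$ for at least $\min\{n,\bar\alpha/4\}$ rounds. Altogether,
$$R_T(w)\ge(n-1)\min\Big\{1,\frac2{\bar\alpha}\Big\}+\frac14\min\Big\{n,\frac{\bar\alpha}4\Big\}=\Omega(\sqrt n).$$
For RFD we have $\bar\alpha\ge n/4$, so the second term is at least $n/64$. ∎

## Appendix G. The Proof of Theorem 7

Put $Q=\sqrt P\,T^{1/4}$.

**The upper bound.** Each $a_t$ is a multiple of $x_t$ with squared coefficient at most $2$. Theorem 2 and Jensen's inequality give
$$\Phi_k(\beta)\le\frac{2E}\beta+\frac{2T}\tau+2N\ln\Big(1+\sqrt{\frac\tau\beta}\,\frac PN\Big).$$
Let $s=\min\{N,Q\}$, $\beta=s+\sqrt E$ and $\tau=T/s$. Then
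$$\Phi_k(\beta)\le2\sqrt E+2s+2N\ln\Big(1+\frac{Q^2}{sN}\Big).$$
For either value of $s$, we have $1+Q^2/(sN)\le(1+Q/N)^2$ and $s\le N\log_2(1+Q/N)$. Hence (5) yields
$$\Omega_{\rm DFD}\le\alpha_T-\alpha_0\le\beta+32\,\Phi_k(\beta)=O(R^*).$$
The other terms of Theorem 5 total at most
$$\frac k2+16k\ln\Big(\frac T{2k^2}+\frac{\alpha_T}k\Big)\le\frac k2+16k\ln\Big(1+\frac T{k^2}\Big)+16(\alpha_T-\alpha_0)=O(R^*).$$

**The lower bound.** We use the van Trees inequality (Gill and Levit, 1995) in the following form. Let $0<r\le1/2$, and let $\vartheta$ have density $r^{-1}\cos^2(\pi\vartheta/(2r))$ on $[-r,r]$. Given $i$ conditionally independent signs with mean $\vartheta$, every estimator $p$ satisfies
$$\mathbb E(p-\vartheta)^2\ge\frac1{4i/3+\pi^2/r^2}.\tag{11}$$
Here $\pi^2/r^2$ is the Fisher information of the prior, and $4/3$ bounds the information $1/(1-\vartheta^2)$ of one sign.

Fix orthonormal vectors $e_0,\dots,e_J$ with $J\le\lceil\sqrt T\rceil$, and numbers $h\in(0,1]$ and $\xi\in\{0,1\}$. For $j=1,\dots,J$, block $j$ repeats the example $(\xi e_0+he_j)/2$ for $n=\lfloor T/J\rfloor\ge T/(2J)$ rounds. The remaining examples and labels are zero.

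Draw $\vartheta_1,\dots,\vartheta_J$ independently from the above prior with $r=h/(2\sqrt J)$. The labels in block $j$ are independent signs with mean $\vartheta_j$. The comparator $w=\sum_j(2\vartheta_j/h)e_j$ has norm at most one and predicts these means.

A prediction $p$ in block $j$ has expected regret $\mathbb E(p-\vartheta_j)^2$. Earlier blocks and the randomness of the learner are independent of $\vartheta_j$, so (11) applies. Therefore
$$\mathbb E R_T(w)\ge J\sum_{i=0}^{n-1}\frac1{4i/3+\pi^2/r^2}\ge\frac{3J}4\ln\Big(1+\frac{4nr^2}{3\pi^2}\Big)\ge\frac J{80}\ln\Big(1+\frac{Th^2}{J^2}\Big).\tag{12}$$
Some fixed labels and comparator attain this bound in expectation over the learner's randomness.

We make three choices of the parameters. Whenever $\mathcal V_t$ is described as a line, we enlarge it by $k-1$ fixed unused directions. This is possible because $d\ge J+k$.

1. Take $\xi=0$, $J=k$ and $h=1$. The examples lie in a fixed $k$-dimensional subspace, and (12) gives the first term of $R^*$.

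2. Take $\xi=1$, $J=\lceil\sqrt E\rceil$ and $h=\sqrt{E/T}$. The residual from the fixed line through $e_0$ is at most $E$. Since $Th^2/J^2\ge1/4$, (12) gives the second term.

3. Take $\xi=1$, $J=\min\{N,\lceil Q\rceil\}$ and $h=P/(2J)$. We have $h\le1$ because $P\le\min\{N,Q\}$. Let $\mathcal V_t$ be the line through the most recent nonzero example. It changes $J-1$ times, each time with sine at most $\sqrt2h$, so the stream has the required type. Here $Th^2/J^2=Q^4/(4J^4)$.
   - If $Q\le N$, then $Q\ge1$ implies $Q\le J\le2Q$. Thus (12) is $\Omega(Q)$, and $Q\ge N\ln(1+Q/N)$.
   - If $Q>N$, then $J=N$, and (12) is $\Omega(N\ln(1+Q/N))$.

The largest of the three lower bounds is $\Omega(R^*)$. ∎
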